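# A weak Kato inequality and error estimates for lowest order mixed and hybrid FEM for box-constrained Poisson control problems with vanishing control cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed control of the Poisson equation under constant box constraints is studied. The cost tracks the state, its gradient, or both on the whole domain, and the control cost $\gamma\ge0$ may vanish. The optimal control is allowed to be singular. The main tool is a weak $L^\theta$ substitute for Kato's inequality, with a small exponent $\theta>0$. It is proved for the square of the Dirichlet Laplacian on any bounded open set, and for the lowest order Raviart–Thomas Laplacian and its square on quasi-uniform meshes. It implies that the continuous and discrete optimal controls are Hölder continuous functions of the source in $L^2$, uniformly in the targets, the mesh size, and $\gamma$. On Lipschitz polygons and polyhedra, for a suitably discretized $H^1$ flux target (an $H^2$ state target if the flux is not tracked), the discrete controls converge in $L^2$ uniformly in $\gamma$. The rate is algebraic if the data have any additional Sobolev regularity. The same holds for the penalized hybrid method with sufficiently small penalties. The exponents are not explicit.

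## 1 Introduction

This paper concerns the stability and the mixed finite element approximation of the problem

$$\min_{q_a\le q\le q_b}\ \frac12\int_\Omega \alpha|u-u_d|^2+\beta|\nabla u-\sigma_d|^2+\gamma|q|^2\,dx \tag{1}$$

subject to the state equation

$$-\Delta u=f+q\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{2}$$

Here $\Omega\subset\mathbb R^d$ is bounded and open, $q_a<q_b$ are real numbers, $\alpha,\beta,\gamma\ge0$, and $\alpha+\beta>0$.

Peralta [15] analyzed mixed, hybrid, and penalized Raviart–Thomas discretizations of (1) without constraints and with $\gamma>0$. As usual, his estimates for the control rest on the coercivity supplied by $\gamma$, and they degenerate as $\gamma\to0$. We ask whether the control can be computed without this coercivity.

For $\gamma=0$, the standard replacement is a measure condition on the optimal adjoint state $\bar w$,

$$|\{|\bar w|\le t\}|\le Ct^{k}\quad\text{for some }k>0. \tag{3}$$

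It is the basis of the finite element estimates of Deckelnick and Hinze [7], and it forces the control to be bang-bang. Regularization errors have also been estimated by combining (3) on part of the domain with a source condition on the rest [5, 16, 18]. These are hypotheses on the unknown solution. There is a structural obstacle to removing them: at a minimizer that is not bang-bang, the cost satisfies no growth condition in $L^1$, and the minimizer is unstable under linear perturbations of the cost. See Domínguez Corella and Wachsmuth [8].

We show that the optimality system is nevertheless stable under perturbations of the source. Let $A$ be the Dirichlet Laplacian $-\Delta$. The difference of two optimality systems has the form $A^mv+p=F$ with $pv\ge0$, where $p$ is the difference of the controls, $m=1$ if $\beta>0$, and $m=2$ if $\beta=0$. For $m=1$, Kato's inequality gives $\|p\|_{L^1}\le\|F\|_{L^1}$, see [2, 11]. This is a form of the maximum principle, which is available neither for $m=2$ nor for general finite element meshes. Our results are the following.

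1. There is $\theta>0$ such that
$$|\{|p|>\lambda\}|\le C\big(\|F\|_{L^2}/\lambda\big)^\theta\qquad\forall\lambda>0. \tag{4}$$
This holds for $m\in\{1,2\}$ on every bounded open set. It also holds for the lowest order mixed Laplacian on quasi-uniform meshes of Lipschitz polygons and polyhedra, uniformly in the mesh size $h$ (Theorem 1).

2. In these settings, the optimal controls are Hölder continuous in $f\in L^2(\Omega)$. The constants are independent of $\gamma$, of $h$, and of the targets, which need only be square integrable (Theorem 2). For $\beta=\gamma=0$, Lipschitz continuity is false (Proposition 1).

3. Let $\sigma_d\in H^1$ if $\beta>0$, and $u_d\in H^2$ if $\beta=0$. With the targets discretized as in Section 5, the discrete controls converge in $L^2$, uniformly in $\gamma\ge0$. The rate is a power of $h$ if the data have slightly more regularity (Theorem 3). The penalized hybrid method of [15] inherits this for small penalties (Theorem 4).

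To our knowledge, (4) is new for $m=2$ and in the discrete setting. We also know of no published convergence rate for finite element approximations of the control in (1) with $\gamma=0$ that is free of hypotheses on the solution.

The form of (4), and the covering argument that ends its proof, come from the theory of Krylov and Safonov [12] and the $W^{2,\epsilon}$ estimate of Lin [13], as presented in [3]. In that theory the basic measure estimate follows from the maximum principle. Here it is derived from an energy inequality alone. Algebraic rates with non-explicit exponents were obtained from regularity estimates of this kind by Caffarelli and Souganidis [4], for monotone difference schemes. The mixed method suits our argument because its scalar space is discontinuous, so that weights can be inserted without destroying the sign of $pv$.

Section 2 sets up the continuous and discrete problems. Section 3 proves (4), and Section 4 applies it to stability. Error estimates are derived in Section 5 and extended to the penalized hybrid method in Section 6.

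## 2 Weak formulation and discretization

### 2.1 The optimality system

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm. Functions on $\Omega$ are extended by zero. The operator $A=-\Delta$ has domain $D(A)=\{v\in H_0^1(\Omega):\Delta v\in L^2(\Omega)\}$, and $S:H^{-1}(\Omega)\to H^1_0(\Omega)$ is the solution operator of the Dirichlet problem.

Dividing the cost by a constant, we may assume that one of the following holds:

- $\beta=1$, in which case we set $m=1$ and $\kappa=\alpha$;
- $\beta=0$ and $\alpha=1$, in which case we set $m=2$ and $\kappa=0$.

For $f,u_d\in L^2(\Omega)$ and $\sigma_d\in L^2(\Omega)^d$, the reduced cost is, up to a constant, $\frac12(\mathcal Hq,q)-(z,q)+\frac\gamma2\|q\|^2$, where

$$\mathcal H=\alpha S^2+\beta S=S^m(I+\kappa S),\qquad z=\alpha S(u_d-Sf)-\beta S(f+\operatorname{div}\sigma_d). \tag{5}$$

It is strictly convex. For each $z\in L^2(\Omega)$ and $\gamma\ge0$, the unique optimal control is the admissible $\bar q$ that satisfies

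$$\bar w=\mathcal H\bar q-z,\qquad(\bar w+\gamma\bar q)(c-\bar q)\ge0\quad\text{a.e. in }\Omega,\ \forall c\in[q_a,q_b]. \tag{6}$$

### 2.2 Discretization

In all discrete statements, $d\in\{2,3\}$, $\Omega$ is a Lipschitz polygon or polyhedron, and $\{\mathcal T_h\}$ is a shape-regular and quasi-uniform family of simplicial meshes. We call the constants in these two conditions the *mesh constants*.

Let $V_h\subset H(\operatorname{div},\Omega)$ be the lowest order Raviart–Thomas space and $W_h$ the space of piecewise constants. The Fortin projection $\Pi_h$ and the $L^2$-projection $P_h$ onto $W_h$ satisfy $\operatorname{div}\Pi_h=P_h\operatorname{div}$. Define $\nabla_h:W_h\to V_h$ by

$$(\nabla_hv,\tau)=-(v,\operatorname{div}\tau)\qquad\forall\tau\in V_h,$$

and set $A_h=-\operatorname{div}\nabla_h$ and $S_h=A_h^{-1}P_h$. The mixed approximation of (2) is $u_h=S_h(f+q)$ with flux $\nabla_hu_h$. On our domains, $S$ maps $L^2(\Omega)$ into $H^t(\Omega)$ for some $t>3/2$, see [6, 9]. The standard error analysis [1] therefore gives

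$$\|(S-S_h)\phi\|\le Ch^{1/2}\|\phi\|\qquad\forall\phi\in L^2(\Omega). \tag{7}$$

Given discrete targets $u_{dh}\in W_h$ and $\sigma_{dh}\in V_h$, define $\mathcal H_h$ and $z_h$ by (5), with $S_h,u_{dh},\sigma_{dh}$ in place of $S,u_d,\sigma_d$. The discrete optimal control is the unique admissible $\bar q_h\in W_h$ such that

$$\bar w_h=\mathcal H_h\bar q_h-z_h,\qquad(\bar w_h+\gamma\bar q_h)(c-\bar q_h)\ge0\quad\text{in }\Omega,\ \forall c\in[q_a,q_b]. \tag{8}$$

### 2.3 Weighted norms

Let $B(x,r)$ be the ball of radius $r$, and $Q(x,r)$ the cube of side $r$, centered at $x\in\mathbb R^d$. Define

$$\rho_{x,r}(y)=r^{-d}\exp\Big(-\sqrt{1+|y-x|^2/r^2}\Big),\qquad\|\psi\|_{x,r}^2=\int_{\mathbb R^d}\rho_{x,r}|\psi|^2\,dy.$$

The weight $\rho=\rho_{x,r}$ satisfies $|\nabla\rho|\le\rho/r$ and $|D^2\rho|\le C\rho/r^2$. Lebesgue points are understood in the $L^2$ sense.

**Lemma 1** *Let $L\ge1$, $M>0$, $\psi\in L^2(\mathbb R^d)$, and $v\in H^1(\mathbb R^d)$. With constants depending only on $d$ and $L$,*

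$$\|\psi\|_{y,t}\le C\|\psi\|_{x,r}\quad\text{if }|y-x|\le Lr\text{ and }r/L\le t\le r, \tag{9}$$

$$\Big|\Big\{y\in B(x,Lr):\sup_{0<t\le r}\|\psi\|_{y,t}>M\|\psi\|_{x,r}\Big\}\Big|\le CM^{-2}r^d, \tag{10}$$

*and, at every Lebesgue point $x$ of $v$,*

$$\|v-v(x)\|_{x,r}\le Cr\sup_{0<t\le2r}\|\nabla v\|_{x,t}. \tag{11}$$

*Proof* Estimate (9) is a pointwise comparison of the weights. For (10), split $\psi$ into its parts inside and outside $B(x,(L+1)r)$. Outside this ball, $\rho_{y,t}\le C\rho_{x,r}$ for all $t\le r$. To the square of the inner part, apply the weak $(1,1)$ bound for the Hardy–Littlewood maximal function. For (11), integrate $\frac{d}{dt}v(x+ty)=y\cdot\nabla v(x+ty)$ over $t\in(0,r)$ in the space $L^2(\rho_{0,1}\,dy)$, and use $|y|^2\rho_{0,1}\le C\rho_{0,2}$. □

The first estimate in the next lemma is a superapproximation property of the type introduced by Nitsche and Schatz [14].

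**Lemma 2** *There are $L_0\ge1$ and a linear map $E:W_h\to H_0^1(\Omega)$ with $P_hEv=v$ such that, for $r\ge L_0h$, $\rho=\rho_{x,r}$, $v\in W_h$, and $\tau\in V_h$,*

$$\|\rho^{-1}\Pi_h(\rho\tau)-\tau\|_{x,r}\le C\frac hr\|\tau\|_{x,r},\qquad(\tau,\Pi_h(\rho\tau))\ge\tfrac12\|\tau\|_{x,r}^2, \tag{12}$$

$$h\|\nabla_hv\|_{x,r}+h^2\|A_hv\|_{x,r}\le C\|v\|_{x,r}, \tag{13}$$

$$\|\nabla Ev\|_{x,r}+h^{-1}\|Ev-v\|_{x,r}\le C\|\nabla_hv\|_{x,r}, \tag{14}$$

$$-(\operatorname{div}\tau,\rho v)=(\nabla_hv,\Pi_h(\rho\tau))+(v\nabla\rho,\tau). \tag{15}$$

*The constants depend only on the mesh constants. Estimates (13) and (14) also hold without weights.*

*Proof* On each element, $\rho$ differs from a constant by $O(h\rho/r)$, and $\Pi_h$ is bounded in the maximum norm. This gives the first part of (12), and the second part follows for large $L_0$. Identity (15) follows from

$$(\operatorname{div}(\rho\tau),v)=(\operatorname{div}\Pi_h(\rho\tau),v)=-(\nabla_hv,\Pi_h(\rho\tau)).$$

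Taking $\tau=\nabla_hv$ and using (12) and an inverse estimate, we get $\|\tau\|_{x,r}^2\le Ch^{-1}\|v\|_{x,r}\|\tau\|_{x,r}$. One more inverse estimate proves (13).

Next, test the definition of $\nabla_hv$ with the basis function of a face. This bounds the jump of $v$ across that face by $Ch\max|\nabla_hv|$, the maximum being taken over the adjacent elements. Boundary faces are included, with $v=0$ outside $\Omega$. Take the continuous piecewise linear function obtained by averaging $v$ at interior vertices and assigning zero at boundary vertices. Add element bubbles that restore the mean values, and call the result $Ev$. As usual for averaging operators [10], $|Ev-v|+h|\nabla Ev|$ is bounded on an element by a multiple of the largest jump of $v$ on the faces touching it. This proves (14). □

In particular, $\|Ev\|_{x,r}$ and $\|v\|_{x,r}$ are equivalent, and the discrete Friedrichs inequality $\|v\|\le C\operatorname{diam}(\Omega)\|\nabla_hv\|$ holds.

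## 3 A weak Kato inequality

In this section, $m\in\{1,2\}$, $n=2m$, and

$$A_h^mv+p=F,\qquad pv\ge0\ \text{ a.e. in }\Omega. \tag{16}$$

Two settings are treated together. In the *discrete* one, $v,p,F\in W_h$. In the *continuous* one, $\Omega$ is any bounded open subset of $\mathbb R^d$, $v\in D(A^m)$, and $p,F\in L^2(\Omega)$. In that case we set $h=0$, $\nabla_h=\nabla$, and $A_h=A$, and we let $\Pi_h$ and $E$ be identities. Then (15) holds for $v\in H^1_0(\Omega)$ and $\tau\in H(\operatorname{div},\Omega)$.

We begin with a Caccioppoli inequality.

**Lemma 3** *If (16) holds, then for all $x\in\mathbb R^d$ and all positive $r\ge L_0h$,*

$$r\|\nabla_hv\|_{x,r}+r^{m}\|(pv)^{1/2}\|_{x,r}\le C\big(\|v\|_{x,r}+r^{n}\|F\|_{x,r}\big). \tag{17}$$

*Proof* In this proof, $\rho=\rho_{x,r}$ and $|\cdot|_\rho=\|\cdot\|_{x,r}$. Put $\varphi=\nabla_hv$ and $\eta=A_hv$. From (15) with $\tau=\varphi$ and from (12),

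$$(\eta,\rho v)\ge\tfrac14|\varphi|_\rho^2-r^{-2}|v|_\rho^2. \tag{18}$$

If $m=1$, then $\eta=F-p$, and (17) follows.

Let $m=2$, $\tau=\nabla_h\eta$, and $X=r^{-1}|\varphi|_\rho+r^{-2}|v|_\rho$. Applying (15) twice gives

$$(A_h\eta,\rho v)=(\varphi,\Pi_h(\rho\tau))+(v\nabla\rho,\tau),\qquad|\eta|_\rho^2=(\tau,\Pi_h(\rho\varphi))+(\eta\nabla\rho,\varphi).$$

By (12), the first terms on the two right-hand sides differ by at most $ChX|\tau|_\rho$. Also, $|(\eta\nabla\rho,\varphi)|\le X|\eta|_\rho$. For the remaining term, let $\zeta=(Ev)\nabla\rho$. Then $|\rho^{-1}\nabla\zeta|_\rho\le CX$ by Lemma 2, and

$$(v\nabla\rho,\tau)=(v\nabla\rho-\Pi_h\zeta,\tau)-(\operatorname{div}\zeta,\eta).$$

By (14) and the first order error estimate for $\Pi_h$, this is at most $CX(h|\tau|_\rho+|\eta|_\rho)$ in absolute value. Since $h|\tau|_\rho\le C|\eta|_\rho$ by (13), we obtain

$$(A_h^2v,\rho v)\ge|\eta|_\rho^2-CX|\eta|_\rho\ge\tfrac12|\eta|_\rho^2-CX^2.$$

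By (18), $X^2\le Cr^{-2}|\eta|_\rho|v|_\rho+Cr^{-4}|v|_\rho^2$. Hence

$$(F-p,\rho v)\ge\tfrac14|\eta|_\rho^2-Cr^{-4}|v|_\rho^2.$$

This bounds $r^4|\eta|_\rho^2+r^4(p,\rho v)$ by $C(|v|_\rho+r^4|F|_\rho)^2$, and (18) then bounds $r^2|\varphi|_\rho^2$. □

The next lemma is the central step, and it involves no differential equation. Informally, it says that (17) forces $|v|^{1/n}$ to have a pointwise Lipschitz bound $\lambda^{1/n}$ outside a set of measure $C\lambda^{-\theta}$. The parameter $\ell$ represents the mesh size.

**Lemma 4** *Let $0\le\ell\le1$, $C_0\ge1$, $v\in H^1(\mathbb R^d)$, and $e,F\in L^2(\mathbb R^d)$. Suppose that $\|v\|_{0,1}+\|F\|_{0,1}\le1$ and that, for all $x$ and all positive $t\ge\ell$,*

$$t\|\nabla v\|_{x,t}+t^{n/2}\|e\|_{x,t}\le C_0\big(\|v\|_{x,t}+t^n\|F\|_{x,t}\big). \tag{19}$$

*Denote by $\mathcal C(x,t;\lambda,N)$ the conditions*

$$\|\nabla v\|_{x,t}\le\lambda^{1/n}(N+\lambda t^n)^{1-1/n},\qquad\|e\|_{x,t}^2\le\lambda(N+\lambda t^n),\qquad\|F\|_{x,t}\le\lambda. \tag{20}$$

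*Let $G_\lambda$ be the set of Lebesgue points $x$ of $v$ at which $\mathcal C(x,t;\lambda,|v(x)|+\lambda\ell^n)$ holds for all $t\in(0,1]$, and let $Q_0=Q(0,1)$. Then $|Q_0\setminus G_\lambda|\le C\lambda^{-\theta}$ for all $\lambda>0$, where $C$ and $\theta\in(0,1)$ depend only on $d$, $n$, and $C_0$.*

*Proof* The sets $G_\lambda$ increase with $\lambda$. Below, $K$ denotes large constants and $c$ small ones. They depend only on $d,n,C_0$, and in Step 1 also on the parameters given there.

*Step 1. Let $L\ge1$, $c>0$, $0<r\le1$, and $N\ge\lambda r^n$. Assume $\mathcal C(x,t;\lambda,N)$ for $r\le t\le1$. If $X\subset B(x,Lr)$, $|X|\ge cr^d$, and $|v|+\lambda\ell^n\ge cN$ on $X$, then $|X\cap G_{K\lambda}|\ge|X|/2$.*

Apply (10) to $\nabla v$, $e$, and $F$ for the scales $t\le r$, and (9) for the scales $t\ge r$. Since $\lambda r^n\le N$, there is a subset of $X$ of measure at least $|X|/2$ at whose points $y$ the inequalities (20) hold for all $t\le1$, up to a fixed factor. At the price of another fixed factor, $N$ can be replaced by $|v(y)|+\lambda\ell^n$. Replacing $\lambda$ by $K\lambda$ multiplies each right-hand side in (20) by at least $K^{1/n}$, which absorbs these factors.

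*Step 2. Let $Q$ be a cube of side $r$, with $\ell\le r\le1$. If $\|v\|_{x,t}\le\lambda t^n$ and $\|F\|_{x,t}\le\lambda$ for all $x\in Q$ and $r\le t\le1$, then $|Q\cap G_{K\lambda}|\ge c|Q|$.*

By (19), for $t\ge\ell$ and $\mu>0$,

$$\|v\|_{x,t}\le\mu t^n\ \text{ and }\ \|F\|_{x,t}\le\mu\quad\Longrightarrow\quad\mathcal C(x,t;2C_0\mu,0). \tag{21}$$

Fix $L=L(d,n)\ge1$ such that $\rho_{x,t}\le2^{-2n-1}\rho_{x,2t}$ outside $B(x,Lt)$. If $\ell\ge r/(4L)$, the claim follows from (21) and Step 1, applied at level $2C_0\lambda$ with $X=Q$ and $N=2C_0\lambda r^n$.

Assume now that $\ell<r/(4L)$, and let $Q'$ be the concentric cube of side $r/2$. By (9) and (10), there are a fixed multiple $\mu$ of $\lambda$ and a set $Y\subset Q'$ of Lebesgue points, with $|Y|\ge|Q'|/2$, such that for $x\in Y$,

$$\|F\|_{x,t}\le\mu\quad(0<t\le1),\qquad\|v\|_{x,t}\le\mu t^n\quad(r/(4L)\le t\le1).$$

For $x\in Y$, let $r_x$ be the smallest number in $[\ell,r/(4L)]$ such that $\|v\|_{x,t}\le\mu t^n$ for $r_x<t\le1$. If $r_x=0$, then $x\in G_{2C_0\mu}$ by (21).

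If $r_x>0$, put $B_x=B(x,Lr_x)\subset Q$. We claim that

$$|B_x\cap G_{K\lambda}|\ge c|B_x|. \tag{22}$$

We apply Step 1 at level $2C_0\mu$, with radius $r_x$ and $N=2C_0\mu r_x^n$. In view of (21), it only remains to find the set $X$. If $r_x=\ell$, take $X=B_x$. If $r_x>\ell$, then by minimality and continuity,

$$\|v\|_{x,r_x}=\mu r_x^n,\qquad\|v\|_{x,2r_x}\le2^n\mu r_x^n.$$

By the choice of $L$, at least half of $\|v\|_{x,r_x}^2$ comes from $B_x$. Thus the mean of $v^2$ over $B_x$ is at least $c(\mu r_x^n)^2$. By (19) and the Sobolev inequality, the mean of $|v|^{2+2/d}$ over $B_x$ is at most $C(\mu r_x^n)^{2+2/d}$. Hölder's inequality now gives a set $X\subset B_x$ with $|X|\ge cr_x^d$ on which $|v|\ge c\mu r_x^n$. This proves (22).

By (22) and the Vitali covering lemma, $|Y\setminus G_{K\lambda}|\le C|Q\cap G_{K\lambda}|$. Hence $|Y|\le C|Q\cap G_{K\lambda}|$, as required.

*Step 3. Let $\lambda\ge1$, and let $Q$ be a proper dyadic subcube of $Q_0$ whose parent contains a point $x_0\in G_\lambda$. Then $|Q\cap G_{K\lambda}|\ge c|Q|$.*

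Let $r\le1/2$ be the side of $Q$, and put $N=|v(x_0)|+\lambda\ell^n+\lambda r^n$. Then $\mathcal C(x_0,t;\lambda,N)$ holds for all $t\le1$. By (11) and the inequalities of Chebyshev and Young, on at least half of $Q$ we have

$$|v-v(x_0)|\le C(\lambda r^n)^{1/n}N^{1-1/n}\le N/4+C\lambda r^n.$$

On that half, $|v|+\lambda\ell^n\ge\frac34N-C_1\lambda r^n$ for a fixed $C_1$. There are three cases.

- If $N\ge4C_1\lambda r^n$, then Step 1 applies to that half of $Q$.
- If $N<4C_1\lambda r^n$ and $\ell\ge r$, then $\lambda\ell^n\ge N/(4C_1)$, and Step 1 applies with $X=Q$.
- If $N<4C_1\lambda r^n$ and $\ell<r$, then (11) gives $\|v\|_{x_0,t}\le C\lambda t^n$ for $r\le t\le1/2$. The same bound holds for $1/2\le t\le1$ by (9) and the normalization. By (9), Step 2 applies with $C\lambda$ in place of $\lambda$.

*Step 4.* We use the following form of the Calderón–Zygmund decomposition [3, Lemma 4.2]. Let $X\subset Y\subset Q_0$ be measurable with $|X|\le1-c$. If $Y$ contains the parent of every dyadic cube $Q$ with $|X\cap Q|>(1-c)|Q|$, then $|X|\le(1-c)|Y|$.

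By (9) and the normalization, Step 2 applies to $Q_0$, so $|Q_0\setminus G_K|\le1-c$. By Step 3, the decomposition applies to $X=Q_0\setminus G_{K^{j+1}}$ and $Y=Q_0\setminus G_{K^j}$ for every $j\ge1$. Therefore $|Q_0\setminus G_{K^j}|\le(1-c)^j$, which proves the lemma. □

**Theorem 1** *Suppose that (16) holds in the continuous or the discrete setting. For all $\lambda>0$, $x\in\mathbb R^d$, and positive $r\ge2L_0h$,*

$$|\{|p|>\lambda\}\cap Q(x,r)|\le Cr^d\lambda^{-\theta}\big(r^{-2m}\|v\|_{x,r}+\|F\|_{x,r}\big)^\theta. \tag{23}$$

*Here $C$ and $\theta\in(0,1)$ depend only on $d$ and, in the discrete setting, on the mesh constants. Moreover, (4) holds with a constant that depends in addition on $\operatorname{diam}\Omega$.*

*Proof* By translation, dilation, and homogeneity, we may assume that $x=0$, $r=1$, and $\|Ev\|_{0,1}+\|F\|_{0,1}=1$. By Lemmas 2 and 3, Lemma 4 applies to $Ev$, $e=(pv)^{1/2}$, and $F$, with $\ell=L_0h\le1/2$. It suffices to show that $|p|\le C\lambda$ a.e. in $G_\lambda\cap\Omega$.

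In the continuous setting, letting $t\to0$ in (20) gives $|p||v|\le C\lambda|v|$ and $|F|\le C\lambda$ a.e. in $G_\lambda$. This settles the points where $v\ne0$. Since $v\in H^{2m}_{\rm loc}(\Omega)$, its derivatives up to order $2m$ vanish a.e. on $\{v=0\}$. Hence $p=F$ a.e. on that set.

In the discrete setting, let $y\in G_\lambda$ be interior to an element $T$, and put $N=|Ev(y)|+\lambda\ell^n$. By (11) and (20),

$$\|Ev-Ev(y)\|_{y,\ell}\le C(\lambda\ell^n)^{1/n}N^{1-1/n}.$$

Thus $\|v\|_{y,\ell}\le CN$. Since $v(y)$ is the mean of $Ev$ over $T$ and $|T|\ge c\ell^d$, Young's inequality also gives $N\le2|v(y)|+C\lambda\ell^n$. From (20) with $t=\ell$,

$$|p(y)||v(y)|\le C\lambda N,\qquad|F(y)|\le C\lambda.$$

If $|v(y)|\ge\lambda\ell^n$, then $N\le C|v(y)|$, and so $|p(y)|\le C\lambda$. Otherwise $N\le C\lambda\ell^n$, and (13) yields $|A_h^mv(y)|\le C\ell^{-n}\|v\|_{y,\ell}\le C\lambda$. Again $|p(y)|\le C\lambda$, and (23) is proved.

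Finally, (16) implies $(A_h^mv,v)\le(F,v)$, so $\|v\|\le C\|F\|$ by the Friedrichs inequality. Applying (23) to a large cube containing $\Omega$ gives (4). □

If $|p|\le q_b-q_a$, integration of (23) and (4) with respect to $\lambda$ gives

$$r^{-d}\int_{Q(x,r)}|p|\,dy\le C(q_b-q_a)^{1-\theta}\big(r^{-2m}\|v\|_{x,r}+\|F\|_{x,r}\big)^\theta, \tag{24}$$

$$\|p\|_{L^1}\le C(q_b-q_a)^{1-\theta}\|F\|^\theta. \tag{25}$$

## 4 Stability of the optimal controls

In the following theorem, regularity is required only of the difference of the data.

**Theorem 2** *Let $\Omega$ be bounded and open, $\gamma\ge0$, and $\phi\in L^2(\Omega)$. Let $q_1,q_2$ solve (6) for data $z_1,z_2\in L^2(\Omega)$ with $z_1-z_2=S^m\phi$. Then*

$$\|q_1-q_2\|_{L^1}\le C(q_b-q_a)^{1-\theta}\|\phi\|^\theta, \tag{26}$$

*where $\theta$ depends only on $d$, and $C$ only on $d$ and $\operatorname{diam}\Omega$. In the setting of Section 2.2, (26) also holds for two solutions of (8) whose data in $W_h$ differ by $S_h^m\phi$. In that case $C$ and $\theta$ depend also on the mesh constants.*

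*Proof* Let $w_1,w_2$ be the adjoint states, $v=w_1-w_2$, and $p=q_2-q_1$. Adding the two pointwise inequalities in (6) gives $pv\ge\gamma p^2\ge0$. By (5),

$$A^mv+p=-\phi-\kappa Sp=:F.$$

If $\kappa>0$, then $m=1$ and

$$0\le(p,v)=-(p,Sp)-\kappa\|Sp\|^2-(Sp,\phi),$$

so that $\kappa\|Sp\|\le\|\phi\|$. In all cases $\|F\|\le2\|\phi\|$, and (25) applies. The discrete proof is identical, with $A_h$, $S_h$, and $P_h\phi$. □

**Remark 1** For $\beta=0$, the theorem applies to arbitrary $L^2$ targets whose difference lies in $D(A)$, with

$$\phi=A(u_{d,1}-u_{d,2})-(f_1-f_2).$$

The norm of $\phi$ cannot be replaced by a negative Sobolev norm. Indeed, for $\gamma=0$ and $u_d=0$, the optimal control is $-f$ whenever $-f$ is admissible.

For $\beta>0$, the continuous estimate holds with $\theta=1$ by the classical Kato inequality. For $\beta=0$, a loss in the exponent occurs on every domain.

**Proposition 1** *Let $\beta=\gamma=0$, $q_b=-q_a=1$, and $u_d=0$. Let $B$ be a ball whose concentric double is compactly contained in $\Omega$, and let $q^\delta$ be the optimal control for $f=-(1+\delta)1_B$. Then $\|q^\delta-q^0\|_{L^1}\ge c\,\delta^{d/(d+1)}$ for $0<\delta\le1$.*

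*Proof* Clearly $q^0=1_B$. Put $\mu=\|q^\delta-q^0\|_{L^1}$, which we may assume to be small. Write $B=B(0,R)$ and $U=B(0,2R)\setminus\overline B$. The adjoint state $w$ of $q^\delta$ satisfies $A^2w=q^\delta-(1+\delta)1_B$. By interior regularity,

$$\|w\|_{H^4(B(0,2R))}\le C(\mu^{1/2}+\delta).$$

Where $w\ne0$ we have $|q^\delta|=1$. Hence, in $U$, the function $w$ and its derivatives up to order four vanish a.e. outside a set of measure at most $\mu$. For functions $\psi$ vanishing outside such a set, the Sobolev–Poincaré inequality gives $\|\psi\|_{L^1(U)}\le C\mu^{1/d}\|\nabla\psi\|_{L^1(U)}$. Therefore

$$\|w\|_{W^{3,1}(U)}\le C\mu^{1/d}\|D^4w\|_{L^1(U)}\le C\mu^{1/d+1/2}(\mu^{1/2}+\delta).$$

On the other hand, $\Delta^2w\le-\delta$ in $B$. Green's formula and the trace theorem in $W^{1,1}(U)$ yield

$$c\delta\le-\int_B(R^2-|x|^2)\Delta^2w\,dx=\int_{\partial B}(2d\,\partial_\nu w-2R\,\Delta w)\,ds\le C\|w\|_{W^{3,1}(U)}.$$

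For small $\mu$, the last two estimates give $\delta\le C\mu^{1+1/d}$. □

## 5 Error estimates for the control

From now on we work in the setting of Section 2.2. Constants may depend on the data, but not on $h$ or $\gamma$. We assume $f,u_d\in L^2(\Omega)$ together with one of the following.

**(D1)** If $\beta>0$, then $\sigma_d\in H^1(\Omega)^d$. As in [15], we take $u_{dh}=P_hu_d$ and $\sigma_{dh}=\Pi_h\sigma_d$. We set $\xi_h=0$ and

$$g=\alpha(u_d-Sf)-\operatorname{div}\sigma_d-f.$$

**(D2)** If $\beta=0$, then $u_d\in H^2(\Omega)$, with arbitrary boundary values. We set $g=-\Delta u_d-f$ and let $u_{dh}$ be the mixed finite element approximation of $u_d$. That is,

$$A_hu_{dh}=-P_h\Delta u_d+\operatorname{div}\xi_h,$$

where $\xi_h\in V_h$ is defined by $(\xi_h,\tau)=\int_{\partial\Omega}u_d\,\tau\cdot\nu\,ds$ for all $\tau\in V_h$.

To see the reason for the choice in (D2), let $\gamma=0$. If $A_hu_{dh}-P_hf$ is admissible, then it is the discrete optimal control. Thus $A_hu_{dh}$, and not only $u_{dh}$, has to be consistent.

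**Lemma 5** *We have $(-\Delta)^mz=g$ in the sense of distributions in $\Omega$, and*

$$\|z-z_h\|+\|A_h^mz_h-P_hg-\operatorname{div}\xi_h\|\le Ch^{1/2}. \tag{27}$$

*Furthermore, for $x\in\Omega$ and $r\ge L_0h$,*

$$\|\operatorname{div}\xi_h\|_{x,r}^2\le Ch^{-3}r^{-d}\exp\big(-\operatorname{dist}(x,\partial\Omega)/r\big). \tag{28}$$

*Proof* The first two statements follow from (5), (7), and the commuting property of $\Pi_h$. In case (D2) we also use the standard estimate $\|u_d-u_{dh}\|\le Ch$. By (12) and a discrete trace inequality,

$$\|\xi_h\|_{x,r}^2\le2(\xi_h,\Pi_h(\rho_{x,r}\xi_h))\le Ch^{-1/2}\Big(\int_{\partial\Omega}\rho_{x,r}u_d^2\,ds\Big)^{1/2}\|\xi_h\|_{x,r}.$$

An inverse estimate gives (28). □

Let $q_0,w_0$ solve (6) with $\gamma=0$. Define

$$g_0=g-\kappa Sq_0,\qquad Z=\{x\in\Omega:w_0(x)=0\},\qquad\Omega_\delta=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>\delta\}.$$

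Then $(-\Delta)^mw_0=q_0-g_0$ in $\Omega$, and $|\Omega\setminus\Omega_\delta|\le C\delta$. The next lemma shows that, on average, $w_0$ vanishes on $Z$ to an order higher than $2m$.

**Lemma 6** *Suppose that $g\in H^s(\Omega)$ with $0<s<1/2$. There is $s_1\in(0,s]$, depending only on $s$ and $d$, such that*

$$\|q_0(\cdot+y)-q_0\|_{L^2(\mathbb R^d)}\le C|y|^{s_1}\qquad\forall y\in\mathbb R^d. \tag{29}$$

*Moreover, for $0<r\le1$ and $\delta=r^{s_1/18}$,*

$$\int_{Z\cap\Omega_{4\delta}}\big(r^{-4m}\|w_0\|_{x,r}^2+\|q_0-g_0\|_{x,r}^2\big)\,dx\le Cr^{s_1}. \tag{30}$$

*Proof* The zero extension of $g_0$ lies in $H^s(\mathbb R^d)$. For $0<\delta\le1$, interior regularity gives $\|w_0\|_{H^{2m}(\Omega_\delta)}\le C\delta^{-4}$. Let $\chi\in C_c^\infty(\Omega_{2\delta})$ satisfy $0\le\chi\le1$, $\chi=1$ on $\Omega_{3\delta}$, and $|D^j\chi|\le C\delta^{-j}$.

For $|y|\le\delta$, put

$$v=\chi\,(w_0(\cdot+y)-w_0),\qquad p=\chi\,(q_0-q_0(\cdot+y)).$$

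Then $v\in D(A^m)$, and $pv\ge0$ by (6). The function $A^mv+p$ is the sum of $\chi(g_0-g_0(\cdot+y))$ and of commutator terms. The latter contain differences of derivatives of $w_0$ of order less than $2m$. Hence

$$\|A^mv+p\|\le C(|y|^s+\delta^{-8}|y|).$$

By (25) and the boundedness of $q_0$,

$$\|q_0(\cdot+y)-q_0\|_{L^2(\mathbb R^d)}^2\le C(|y|^s+\delta^{-8}|y|)^\theta+C\delta.$$

For $|y|\le1$, the choice $\delta=|y|^{1/16}$ proves (29). For $|y|>1$ the estimate is trivial.

Now let $\delta=r^{s_1/18}$ and $\tilde w=\chi w_0\in H^{2m}(\mathbb R^d)$. The function $(-\Delta)^m\tilde w-\chi(q_0-g_0)$ has $H^1$ norm at most $C\delta^{-9}$. By (29) and Plancherel's theorem,

$$\|D^{2m}\tilde w(\cdot+y)-D^{2m}\tilde w\|_{L^2(\mathbb R^d)}\le C\delta^{-9}|y|^{s_1}.$$

All derivatives of $\tilde w$ up to order $2m$ vanish a.e. on $Z$, and so does $q_0-g_0$. Taylor's formula with integral remainder and (29) therefore give

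$$\int_Z|\tilde w(x+y)|^2dx\le C\delta^{-18}|y|^{4m+2s_1},\qquad\int_Z|(q_0-g_0)(x+y)|^2dx\le C|y|^{2s_1}.$$

Integrating against $\rho_{0,r}(y)\,dy$ proves (30) with $\tilde w$ in place of $w_0$. Finally, for $x\in\Omega_{4\delta}$ we have $\|w_0-\tilde w\|_{x,r}^2\le Cr^{-d}e^{-\delta/r}$, which decays faster than any power of $r$. □

**Theorem 3** *In the setting of Section 2.2, let $f,u_d\in L^2(\Omega)$, and assume (D1) or (D2). Then the solutions of (6) and (8) satisfy*

$$\lim_{h\to0}\ \sup_{\gamma\ge0}\|\bar q-\bar q_h\|=0. \tag{31}$$

*If in addition $g\in H^s(\Omega)$ for some $s>0$, then*

$$\sup_{\gamma\ge0}\|\bar q-\bar q_h\|\le Ch^\vartheta, \tag{32}$$

*where $\vartheta>0$ depends only on $s$, $d$, and the mesh constants.*

*Proof* We first prove (32). We may assume that $s<1/2$ and that $h$ is small. Call a quantity *negligible* if it is bounded by $Ch^c$, where $c>0$ depends only on $s$, $d$, and the mesh constants.

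*Step 1: energy estimates.* By (7) and (27), $\|\bar w_h-(\mathcal H\bar q_h-z)\|\le Ch^{1/2}$. Adding the inequalities in (6) and (8) gives $\gamma\|\bar q-\bar q_h\|\le Ch^{1/2}$. This proves (32) for $\gamma\ge h^{1/4}$.

From now on $\gamma\le h^{1/4}$, and we compare both controls with $q_0$. The same addition gives

$$(\mathcal H(\bar q_h-q_0),\bar q_h-q_0)\le C(h^{1/2}+\gamma),$$

$$(\mathcal H(\bar q-q_0),\bar q-q_0)+\gamma\|\bar q-q_0\|^2\le\gamma(q_0,q_0-\bar q). \tag{33}$$

Since $\|S\psi\|^2+\|\mathcal H\psi\|^2\le C(\mathcal H\psi,\psi)$, it follows that

$$\|S(\bar q-q_0)\|+\|S(\bar q_h-q_0)\|+\|\bar w_h-w_0\|\le Ch^{1/8}. \tag{34}$$

Fix $r=h^{1/64}$, and let $\tilde q\in C_c^\infty(\Omega)$ be the mollification of $1_{\Omega_{2r}}q_0$ at scale $r$. By (29), $\|\tilde q-q_0\|$ is negligible, and $\|A^j\tilde q\|\le Cr^{-2j}$ for $j=1,2$. Thus

$$|(q_0,q_0-\bar q)|\le C\|q_0-\tilde q\|+\|A\tilde q\|\,\|S(q_0-\bar q)\|$$

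is negligible. By (33), so is $\|\bar q-q_0\|$. Let $q_*=(q_a+q_b)/2$. The same mollification argument, applied to $1_\Omega(q_0-q_*)$, shows that

$$|(q_0-q_*,q_0-\bar q_h)|\ \text{ is negligible.} \tag{35}$$

*Step 2: the singular set.* Put $\tilde q_h=S_h^mA^m\tilde q$, and let $\hat q_h\in W_h$ be its pointwise projection onto $[q_a,q_b]$. By (7), $\|\tilde q_h-\tilde q\|\le Ch^{1/2}r^{-4}$. Hence $\|\hat q_h-q_0\|$ is negligible. Define

$$v=\bar w_h+\gamma\tilde q_h,\qquad p=\hat q_h-\bar q_h,\qquad F=A_h^mv+p.$$

By (8), and because $\hat q_h$ lies between $\bar q_h$ and $\tilde q_h$,

$$pv=(\hat q_h-\bar q_h)(\bar w_h+\gamma\bar q_h)+\gamma(\hat q_h-\bar q_h)(\tilde q_h-\bar q_h)\ge0.$$

Since $A_h^m\bar w_h=\bar q_h+\kappa S_h\bar q_h-A_h^mz_h$, we can write $F=(q_0-g_0)-\operatorname{div}\xi_h+F_1$, where

$$F_1=(\hat q_h-q_0)+\kappa(S_h\bar q_h-Sq_0)+(g+\operatorname{div}\xi_h-A_h^mz_h)+\gamma P_hA^m\tilde q.$$

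By (7), (27), (34), and $\|g-P_hg\|\le Ch^s$, both $\|F_1\|$ and $r^{-2m}\|v-w_0\|$ are negligible.

Let $\delta=r^{s_1/18}$. Using the identity $\int_{\mathbb R^d}\|\psi\|_{x,r}^2\,dx=C\|\psi\|^2$ together with (28) and (30), we find that

$$\int_{Z\cap\Omega_{4\delta}}\big(r^{-2m}\|v\|_{x,r}+\|F\|_{x,r}\big)^2dx$$

is negligible. Now apply (24) in the discrete setting and Hölder's inequality. Since $p$ is bounded and $|\Omega\setminus\Omega_{4\delta}|\le C\delta$, we conclude that

$$\int_Zr^{-d}\int_{Q(x,r)}|p|\,dy\,dx\ \text{ is negligible.} \tag{36}$$

*Step 3: conclusion of (32).* Let $\psi=1_\Omega(q_0-q_a)(q_b-q_0)$. By (6), $0\le\psi\le C1_Z$, and $\psi$ satisfies an estimate of the form (29). Therefore

$$\int_\Omega\psi|p|\,dx\le\int_\Omega\psi(x)\,r^{-d}\int_{Q(x,r)}|p|\,dy\,dx+Cr^{s_1}.$$

By (36), $\int_\Omega\psi|\bar q_h-q_0|\,dx$ is negligible.

We finish with a quantitative form of the known fact that weak convergence to extreme points is strong [17]. Pointwise in $\Omega$,

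$$|\bar q_h-q_0|^2=\big[(\bar q_h-q_*)^2-(q_0-q_*)^2\big]+2(q_0-q_*)(q_0-\bar q_h).$$

The bracket is at most $\psi$, and also at most $(q_b-q_a)|\bar q_h-q_0|$. It is therefore at most the geometric mean of these two bounds. Integrating and using (35), we see that $\|\bar q_h-q_0\|$ is negligible. This proves (32).

*Step 4: general data.* Choose $\phi\in L^2(\Omega)$ with $g+\phi\in C_c^\infty(\Omega)$, and replace $z,z_h,g$ by

$$z+S^m\phi,\qquad z_h+S_h^m\phi,\qquad g+\phi.$$

By (7), the conclusions of Lemma 5 remain valid. Apart from the regularity of $g$, they are all that Steps 1–3 and Lemma 6 use about the data. Hence (32) holds for the modified problems. Applying Theorem 2 to both the continuous and the discrete problem, with $\theta$ the smaller of the two exponents, we obtain

$$\limsup_{h\to0}\ \sup_{\gamma\ge0}\|\bar q-\bar q_h\|\le C\|\phi\|^{\theta/2},$$

with $C$ independent of $\phi$. Since $\|\phi\|$ can be made arbitrarily small, (31) follows. □

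## 6 Penalization of the hybrid control problem

We now turn to the penalized scheme of [15]. Let $Y_h$ be the discontinuous lowest order Raviart–Thomas space, on which $\operatorname{div}$ acts elementwise. Let $M_h$ consist of the functions that are constant on each face and vanish on $\partial\Omega$. Define

$$d_h(\tau,\mu)=-\sum_{T\in\mathcal T_h}\int_{\partial T}\mu\,\tau\cdot\nu_T\,ds,\qquad\langle\lambda,\mu\rangle_h=\sum_{T\in\mathcal T_h}\int_{\partial T}h\lambda\mu\,ds,$$

and let $\|\cdot\|_h$ be the norm induced by $\langle\cdot,\cdot\rangle_h$.

Let $\varepsilon_1,\varepsilon_2\ge0$ with $|\varepsilon|=\varepsilon_1+\varepsilon_2\le1$. Given $(\zeta,\phi)\in L^2(\Omega)^d\times L^2(\Omega)$, we seek $(\sigma_h,u_h,\lambda_h)\in Y_h\times W_h\times M_h$ such that

$$\begin{aligned}(\sigma_h,\tau)+(\operatorname{div}\tau,u_h)+d_h(\tau,\lambda_h)&=(\zeta,\tau)&&\forall\tau\in Y_h,\\(\operatorname{div}\sigma_h,v)-\varepsilon_1(u_h,v)&=-(\phi,v)&&\forall v\in W_h,\\d_h(\sigma_h,\mu)-\varepsilon_2\langle\lambda_h,\mu\rangle_h&=0&&\forall\mu\in M_h.\end{aligned} \tag{37}$$

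The penalized state equation is (37) with $(\zeta,\phi)=(0,f+q)$. Let $\bar q_{h\varepsilon}$ minimize

$$\tfrac\alpha2\|u_h-u_{dh}\|^2+\tfrac\beta2\|\sigma_h-\sigma_{dh}\|^2+\tfrac\gamma2\|q\|^2$$

over the admissible $q\in W_h$, subject to this equation.

**Theorem 4** *In the setting of Section 2.2, let $f,u_d\in L^2(\Omega)$, and assume (D1) or (D2). Then, with $C$ independent of $h$, $\varepsilon$, and $\gamma\ge0$,*

$$\|\bar q_{h\varepsilon}-\bar q_h\|\le C\big(h^{2-2m}|\varepsilon|\big)^{\theta/2}.$$

*In particular, the conclusions of Theorem 3 hold for $\bar q_{h\varepsilon}$, with a possibly smaller $\vartheta$, provided that $|\varepsilon|\le h$ if $\beta>0$ and $|\varepsilon|\le h^3$ if $\beta=0$.*

*Proof* Let $\mathcal P$ be the $L^2$-projection onto $V_h$. Testing (37) with $\tau\in V_h$ gives $\nabla_hu_h=\mathcal P(\sigma_h-\zeta)$. Testing with the field $\tau\in Y_h$ whose outer normal components are $h\lambda_h$, and using the discrete Friedrichs inequality, we then get

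$$\|u_h\|+\|\lambda_h\|_h\le C(\|\sigma_h\|+\|\zeta\|).$$

Testing with the solution itself gives $\|\sigma_h\|^2\le(\zeta,\sigma_h)+(\phi,u_h)$. Thus (37) is uniquely solvable, and

$$\|\sigma_h\|+\|u_h\|+\|\lambda_h\|_h\le C(\|\zeta\|+\|\phi\|).$$

By the third equation in (37), the jump of the normal component of $\sigma_h$ across an interior face has modulus $2\varepsilon_2h|\lambda_h|$. Averaging the normal components shows that $\|\sigma_h-\mathcal P\sigma_h\|\le C\varepsilon_2h\|\lambda_h\|_h$. An inverse estimate and the second equation now yield

$$\|\operatorname{div}\mathcal P\sigma_h+P_h\phi\|=\|A_hu_h-P_h\phi-\operatorname{div}\mathcal P\zeta\|\le C|\varepsilon|(\|\zeta\|+\|\phi\|). \tag{38}$$

Let $\bar\sigma_{h\varepsilon}$ and $\bar u_{h\varepsilon}$ be the optimal flux and state. Since (37) is symmetric, the adjoint state $\bar w_{h\varepsilon}$ is the scalar component of its solution for

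$$\zeta=-\beta(\bar\sigma_{h\varepsilon}-\sigma_{dh}),\qquad\phi=\alpha(\bar u_{h\varepsilon}-u_{dh}).$$

The pair $\bar q_{h\varepsilon},\bar w_{h\varepsilon}$ satisfies the pointwise inequality in (8). Because of the box constraints, the data of the state and adjoint equations are bounded uniformly in $h$, $\varepsilon$, and $\gamma$. Applying (38) to both equations, we obtain

$$\bar w_{h\varepsilon}=\mathcal H_h\bar q_{h\varepsilon}-z_h+S_he_h,\qquad e_h\in W_h,\quad\|e_h\|\le C|\varepsilon|.$$

Hence $\bar q_{h\varepsilon}$ solves (8) with $z_h$ replaced by $z_h-S_h^m(A_h^{m-1}e_h)$. By (13), $\|A_h^{m-1}e_h\|\le Ch^{2-2m}|\varepsilon|$. The discrete part of Theorem 2 and the boundedness of the controls complete the proof. □

The exponents $\theta$ and $\vartheta$ come from a covering argument, and we do not claim that they are sharp. Proposition 1 shows that the best exponent in (26) is at most $d/(d+1)$ when $\beta=0$. Its exact value is left open, as are extensions to higher order elements and graded meshes.

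## References

1. Boffi, D., Brezzi, F., Fortin, M.: Mixed Finite Element Methods and Applications. Springer (2013)
2. Brezis, H., Strauss, W.A.: Semi-linear second-order elliptic equations in $L^1$. J. Math. Soc. Japan 25 (1973)
3. Caffarelli, L.A., Cabré, X.: Fully Nonlinear Elliptic Equations. American Mathematical Society (1995)
4. Caffarelli, L.A., Souganidis, P.E.: A rate of convergence for monotone finite difference approximations to fully nonlinear, uniformly elliptic PDEs. Comm. Pure Appl. Math. 61 (2008)
5. von Daniels, N.: Tikhonov regularization of control-constrained optimal control problems. arXiv:1704.05797
6. Dauge, M.: Elliptic Boundary Value Problems on Corner Domains. Springer (1988)
7. Deckelnick, K., Hinze, M.: A note on the approximation of elliptic control problems with bang-bang controls. Comput. Optim. Appl. 51 (2012)
8. Domínguez Corella, A., Wachsmuth, G.: Stability and genericity of bang-bang controls in affine problems. arXiv:2307.05418
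9. Grisvard, P.: Elliptic Problems in Nonsmooth Domains. Pitman (1985)
10. Karakashian, O.A., Pascal, F.: A posteriori error estimates for a discontinuous Galerkin approximation of second-order elliptic problems. SIAM J. Numer. Anal. 41 (2003)
11. Kato, T.: Schrödinger operators with singular potentials. Israel J. Math. 13 (1972)
12. Krylov, N.V., Safonov, M.V.: A certain property of solutions of parabolic equations with measurable coefficients. Izv. Akad. Nauk SSSR Ser. Mat. 44 (1980)
13. Lin, F.-H.: Second derivative $L^p$-estimates for elliptic equations of nondivergent type. Proc. Amer. Math. Soc. 96 (1986)
14. Nitsche, J.A., Schatz, A.H.: Interior estimates for Ritz–Galerkin methods. Math. Comp. 28 (1974)
15. Peralta, G.: Error estimates for mixed and hybrid FEM for elliptic optimal control problems with penalizations. Adv. Comput. Math. 48, article 70 (2022)
16. Pörner, F., Wachsmuth, D.: An iterative Bregman regularization method for optimal control problems with inequality constraints. arXiv:1603.05792
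17. Visintin, A.: Strong convergence results related to strict convexity. Comm. Partial Differential Equations 9 (1984)
18. Wachsmuth, D., Wachsmuth, G.: Regularization error estimates and discrepancy principle for optimal control problems with inequality constraints. Control Cybernet. 40 (2011)
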